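# Exact Approximation Limits of Unitary-Input Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary-input re-uploading circuit alternates an unknown $U\in\mathrm U(N)$ with trainable layers and outputs one Born probability. It uses no ancilla and no inverse queries. Yaghubi Rad and Dunjko showed that this model is not uniformly universal, because every positive-depth output attains both $0$ and $1$. We determine exactly what it can approximate at unbounded depth. For every $N\ge2$, every compact input set $K\subseteq\mathrm{PU}(N)$ and every continuous $f:K\to[0,1]$, we give a formula for the best uniform error. It is the smaller of half the oscillation of $f$ and a cohomological linking threshold of its superlevel and sublevel sets. This identifies the uniform closure of the model. It also shows that the model is universal on $K$ if and only if one rational cohomology class, of degree $2N-1$, vanishes on $K$. The main step is to realize everything that topology permits using forward queries alone. The results concern expressivity at fixed $N$, and no efficient depth bound is claimed.

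## Problem and model

Re-uploading circuits with scalar inputs produce Fourier series, and their approximation power has been widely studied [2, 3]. When the input is a general unitary, the topology of the input group also matters. We consider the architecture of Yaghubi Rad and Dunjko [1].

**Definition 1.** For $N\ge2$, let $\mathcal H_L$ consist of the functions
$$U\mapsto|\langle0|W_LU\cdots W_1UW_0|0\rangle|^2,\qquad W_0,\dots,W_L\in\mathrm U(N),$$
and let $\mathcal H_{\rm full}=\bigcup_{L\ge0}\mathcal H_L$.

Phases do not affect the output. We therefore take all matrices in $G=\mathrm{SU}(N)$ and view outputs as functions on $M=\mathrm{PU}(N)$. Both groups carry bi-invariant Riemannian metrics.

The full-depth obstruction [1, Theorem 4] states that $\mathcal H_{\rm full}$ is not dense in $C(M,[0,1])$. Its proof is a degree argument of Gerstenhaber–Rothaus type [4]. It does not decide which targets of full range can be approximated, or what happens on restricted input sets.

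Related work concerns operations on an unknown unitary. Topology obstructs controlling it [5]. With ancillas it can be inverted exactly [6]. Without ancillas, it can be refocused uniformly on small sets, or with high probability on each input by randomized sequences [7, 8]. Our problem needs a single ancilla-free circuit that is accurate on all inputs at once.

Cohomology below is rational Čech cohomology. The algebra $H^*(G)\cong H^*(M)$ has primitive generators $\omega_j$ of degree $2j-1$, for $2\le j\le N$. We take $\omega_N$ to be the pullback of the fundamental class $[S^{2N-1}]$ under $U\mapsto U|0\rangle$, and write $\omega$ for the corresponding class on $M$.

**Definition 2.** Let $K\subseteq M$ be compact, $f\in C(K,[0,1])$ and $0<\varepsilon<1/2$. The sets
$$K^+_\varepsilon=\{f\ge\varepsilon\},\qquad K^-_\varepsilon=\{f\le1-\varepsilon\}$$
cover $K$. Let $\partial:H^{2N-2}(K_\varepsilon^+\cap K_\varepsilon^-)\to H^{2N-1}(K)$ be the Mayer–Vietoris map. Call $f$ *linked at level $\varepsilon$* if
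$$\omega|_K=\partial(\alpha\smile\beta)\quad\text{for some }\alpha\in H^1(K_\varepsilon^+),\ \beta\in H^{2N-3}(K_\varepsilon^-).\tag{1}$$
Let $\varepsilon_K(f)$ be the infimum of these levels, or $1/2$ if there are none.

By restriction, linking at one level implies linking at all larger levels.

**Theorem 3 (Exact full-depth error).** *For every $N\ge2$, every nonempty compact $K\subseteq\mathrm{PU}(N)$ and every $f\in C(K,[0,1])$,*
$$\inf_{h\in\mathcal H_{\rm full}}\ \max_K|f-h|=\min\Big\{\frac{\max f-\min f}{2},\ \varepsilon_K(f)\Big\}.\tag{2}$$
*In particular, the uniform closure of the model on $K$ consists of the constants and the functions linked at every level.*

The lower bound in (2) is a short topological argument. For the upper bound, we construct long circuits that can be multiplied by a prescribed correction, with one elementary correction allowed per block. We then show that the correction needed to reach the target has fewer factors than the circuit has blocks.

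The construction uses product formulas [9], the Solovay–Kitaev theorem [10] and concatenated refocusing [7]. It also uses commutator switching in the spirit of Barrington [11]. The telescoping of homotopies through efficient self-maps adapts an idea from quantitative homotopy theory [12, 13].

## Linking obstruction

A *word* of depth $L\ge1$ is a map $V(U)=W_LU\cdots UW_0$ from $G$ to $G$. If $N\mid L$, it descends to a map $M\to G$, which we call a *circuit*. Write $u^d$ for the circuit $U\mapsto U^d$. Powers of $G$-valued maps are always pointwise.

**Lemma 1 (Necessity of linking).** *If $h\in\mathcal H_L$, $L\ge1$, and $\max_K|f-h|<\varepsilon<1/2$, then $f$ is linked at level $\varepsilon$.*

*Proof.* Write points of $S^{2N-1}$ as $(a,b)\in\mathbb C\oplus\mathbb C^{N-1}$. For small $\eta>0$, the sets $\{|a|\ge\eta\}$ and $\{|b|\ge\eta\}$ cover the sphere and deformation retract onto $S^1$ and $S^{2N-3}$. With suitable orientations,
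$$\partial([S^1]\smile[S^{2N-3}])=[S^{2N-1}].\tag{3}$$

Let $V$ be the word defining $h$, and let $\tilde K\subseteq G$ be the preimage of $K$. For small $\eta$, the map $\psi=V|0\rangle$ sends the preimages of $K^\pm_\varepsilon$ into these two sets. Since $V$ is homotopic to the $L$th power map, $\psi^*[S^{2N-1}]=L\omega_N$. Pulling back (3) and dividing by $L$ gives (1) on $\tilde K$.

Deck transformations multiply $\psi$ by scalars, which act trivially on the cohomology of both sets. Hence the pulled-back classes are invariant. The rational cohomology of a finite quotient is the invariant cohomology, so the identity descends to $K$. $\square$

The converse rests on the following theorem, proved in the next three sections.

**Theorem 4 (Flexibility).** *Let $w:M\to G$ be continuous and homotopic to $u^d$, where $d$ is a positive multiple of $N$. Then $|w_{00}|^2$ is a uniform limit of positive-depth outputs.*

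We use three standard facts [14, 15], for a finite complex $Y$.

- The map $v\mapsto(v^*\omega_j)_j$ is a homomorphism on $[Y,G]$ with finite kernel.
- For odd $q$, a positive multiple of any class in $H^q(Y)$ is a pullback of $[S^q]$.
- The even homotopy groups of $G$ are finite, and $\omega_j$ pairs nontrivially with $\pi_{2j-1}(\mathrm{SU}(j))$.

Multiplying the argument of one complex coordinate by $e$ defines a degree-$e$ self-map of an odd sphere. We call it a *winding map*. It preserves the moduli of all coordinates.

**Lemma 2 (Sphere model).** *Let $\Sigma=\prod_{j=2}^NS^{2j-1}$. There is a continuous $\Pi:\Sigma\to G$ with the following properties.*

1. *$|\Pi(z)_{00}|=|\langle0|z_N\rangle|$, where $z=(z_2,\dots,z_N)$.*
2. *$\Pi\phi\simeq\Pi^e$ whenever $\phi$ is a product of degree-$e$ self-maps of the factors.*
3. *Suppose $v:Y\to G$ and $\psi:Y\to S^{2N-1}$ satisfy $\psi^*[S^{2N-1}]=c\,v^*\omega_N$ with $c>0$ rational. Then there are $F:Y\to\Sigma$ and $d\ge1$ with $\Pi F\simeq v^d$ and $|(\Pi F)_{00}|=|\langle0|\psi\rangle|$.*

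*Proof.* Choose $\iota_j:S^{2j-1}\to G$ pairing positively with $\omega_j$, with values fixing $|0\rangle$ when $j<N$. Their Samelson products are bilinear and lie in even homotopy groups. After replacing the $\iota_j$ by multiples, they therefore commute up to homotopy. The first column of $\iota_N$ is homotopic to a winding map, and by homotopy lifting we may assume it equals one. Then $\Pi(z)=\iota_N(z_N)\cdots\iota_2(z_2)$ satisfies 1 and 2.

For 3, take $F_N=\psi$, and for $j<N$ take $F_j$ representing a positive multiple of $v^*\omega_j$. After composing with winding maps, $(\Pi F)^*\omega_j=d_0v^*\omega_j$ for one integer $d_0\ge1$ and all $j$. Let $a,b\in[Y,G]$ be the classes of $\Pi F$ and $v^{d_0}$. All elements $a^qb^{-q}$ lie in a finite group, so two of them coincide. Hence $a^q=b^q$ for some $q\ge1$. Compose $F$ with winding maps of degree $q$ and apply 2. $\square$

*Proof of Theorem 3, assuming Theorem 4.* The family $\mathcal H_0$ consists of the constants in $[0,1]$, which accounts for the first term in (2). That term is at most $1/2$. By Lemma 1, it remains to show that linking at level $\varepsilon$ implies error at most $\varepsilon$.

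By continuity of Čech cohomology, $\alpha$ and $\beta$ extend to polyhedral neighborhoods. Positive multiples of them are therefore represented by maps $a:K_\varepsilon^+\to S^1$ and $b:K_\varepsilon^-\to S^{2N-3}$. Let $\bar f$ be $(f-\varepsilon)/(1-2\varepsilon)$ clipped to $[0,1]$. Then $|f-\bar f|\le\varepsilon$, and
$$\psi=\big(\sqrt{\bar f}\,a,\ \sqrt{1-\bar f}\,b\big):K\to S^{2N-1}$$
is continuous. Pulling back (3) at any level in $(\varepsilon,1/2)$ gives $\psi^*[S^{2N-1}]=c\,\omega|_K$ with $c>0$.

The map $\psi$ and this identity extend to a compact polyhedral neighborhood $Y$ of $K$. Apply Lemma 2(3) with $v=u^N$. By homotopy extension, $\Pi F$ extends to $w:M\to G$ homotopic to $u^{Nd}$. Since $|w_{00}|^2=\bar f$ on $K$, Theorem 4 completes the proof. $\square$

## Cost of large powers

We work with sequences indexed by a parameter $n\to\infty$. *Fixed* means independent of $n$. Size parameters are at most polynomial in $n$, and estimates are uniform in auxiliary indices.

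- We write $a\lesssim b$ if $a=O(n^\eta b)$ for every $\eta>0$.
- We write $F\approx F'$ if the uniform distance is $O(n^{-B})$ for every $B$.
- A smooth map has *scale $P\ge1$* if $\|\nabla^aF\|_\infty\lesssim P^a$ for every $a\ge0$.

Errors add in products of unitaries, so $\approx$ survives polynomially many substitutions. Scales multiply under composition.

Let $\mathfrak g=\mathfrak{su}(N)$. Let $Z$ and $X$ be $i/2$ times the corresponding Pauli matrices in the upper left $2\times2$ block. They lie in one adjoint orbit $\mathcal O=-\mathcal O$, which spans $\mathfrak g$.

The entries $x_1,\dots,x_D$ of $\mathrm{Ad}_U$ in an orthonormal basis embed $M$ in $[-1,1]^D$. A fixed tubular retraction and cutoff extend smooth functions on $M$ to $2\pi$-periodic functions of $x$. Put $x_0=1$.

A *clock* is a map $e^{x_a\zeta}$ with $\zeta\in\mathcal O$, and a *program* is a product of clocks. Programs are an auxiliary model, which we convert to circuits later. A $G$-valued map has *cost* $\lesssim T$ if it is $\approx$ a program of length $\lesssim T$. The cost of a real function $\theta$ is that of $e^{\theta Z}$, or equivalently of any $e^{\theta\zeta}$. Cost is subadditive. By a diagonal argument, it suffices to prove a cost bound for each fixed $\eta$ and $B$.

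We use two published results.

**(SK)** A finite inverse-closed set generating a dense subgroup of $G$ approximates every element to error $\eta$ by a product of length $\mathrm{polylog}(1/\eta)$ [10]. This applies to $\{e^{\pm\zeta_b}\}$ for a basis $\zeta_b\in\mathcal O$. In particular, constants have cost $\lesssim1$.

**(PF)** For every order $a$, there is a product formula with real coefficients approximating $\exp(t\sum_i\xi_i)$ to error $O(t^{a+1})$, for a fixed number of bounded summands [9]. Using $n^\eta$ steps, it follows that if $|\xi_i|\lesssim1$, then $\exp\sum_i\xi_i$ is $\approx$ a product of $\lesssim1$ factors $e^{c\xi_i}$ with constants $|c|\le1$.

**Lemma 3 (Fourier synthesis).** *Let $\theta_1,\dots,\theta_p$ have cost $\lesssim T$, with $p$ fixed and $T\ge1$. If $F:\mathbb R^p\to\mathfrak g$ is $2\pi$-periodic and has scale $P$, then $\exp F(\theta)$ has cost $\lesssim P^{p+1}T$.*

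*Proof.* By (PF), we may assume that $F$ is a scalar function times $X$. Truncate its Fourier series at frequency $Pn^\eta$. This leaves $O((Pn^\eta)^p)$ commuting terms $c\cos\vartheta\,X$, where $|c|\lesssim1$ and $\vartheta$ has cost $\lesssim Pn^\eta T$. Apply (PF) to each term, using
$$2\cos\vartheta\,X=\mathrm{Ad}_{e^{\vartheta Z}}X+\mathrm{Ad}_{e^{-\vartheta Z}}X.\qquad\square$$

Repeating a program $t$ times multiplies its whole cost by $t$. The next lemma shows that only the Lipschitz constant has to be multiplied by $t$.

**Lemma 4 (Large exponentials).** *There is $A_0=A_0(N)$ with the following property. Let $\xi:M\to\mathfrak g$ be bounded independently of $n$, with scale $P$ and $\mathrm{Lip}\,\xi\lesssim\Lambda$, where $1\le\Lambda\le P$. For $t\ge0$, the map $e^{t\xi}$ has cost $\lesssim t\Lambda+P^{A_0}$.*

*Proof.* We work with periodic extensions to $\mathbb R^D$.

*Step 1: scalar functions.* We claim that if a real function $\theta$ satisfies these bounds, then $t\theta$ has cost $\lesssim t\Lambda+P^{D+1}$.

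Fix $\eta>0$. A Littlewood–Paley decomposition gives $\theta\approx\sum_R\theta_R$, over dyadic $1\le R\le Pn^\eta$, with $\|\nabla^a\theta_R\|_\infty\lesssim\Lambda R^{a-1}$ for all $a\ge0$. For one $R$, put $Q=4\lceil Rn^\eta\rceil$ and $y=Qx/2\pi$. Choose $\varphi\in C_c^\infty((-1,1)^D)$ whose integer translates sum to $1$, and put $\varphi_\alpha(y)=y^\alpha\varphi(y)$. Taylor expansion at the grid points approximates $t\theta_R$ by
$$\sum_{|\alpha|<a}\ \sum_{q\in\mathbb Z^D}c_{q,\alpha}\varphi_\alpha(y-q),\qquad|c_{q,\alpha}|\lesssim t\Lambda/R.$$
The error is $\lesssim t\Lambda n^{-\eta a}$, which is small enough for a large fixed $a$.

Round the coefficients to $O(\log n)$ binary digits. Group the terms by $\alpha$, sign, digit position $b$, and the class $q_0$ of $q$ modulo $4$. This gives $O(\log n)$ terms $\pm2^b\chi\Psi$, where
$$\Psi=\sum_{q\equiv q_0}\varphi_\alpha(y-q),\qquad\chi=\sum_{q\equiv q_0}e_q\varphi'(y-q).$$
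Here $e_q\in\{0,1\}$ are the digits, and $\varphi'\in C_c^\infty((-2,2)^D)$ equals $1$ on $[-1,1]^D$. Wherever $\Psi\ne0$ we have $\chi\in\{0,1\}$. Since conjugation by $e^{\pi X}$ negates $Z$,
$$e^{2^b\chi\Psi Z}=e^{2^{b-1}\Psi Z}\,e^{\pi\chi X}\,e^{-2^{b-1}\Psi Z}\,e^{-\pi\chi X}.\tag{4}$$

The function $\Psi$ is a fixed periodic function of $Qx/4$. By Lemma 3 and repetition, $2^{b-1}\Psi$ has cost $\lesssim(1+2^b)Q$. The function $\pi\chi$ has scale $Q$, and hence cost $\lesssim Q^{D+1}$. Summing over the groups and over $R$ gives $n^{O(\eta)}(t\Lambda+P^{D+1})$, as claimed.

*Step 2: decomposition.* We prove the lemma for $\xi$ in a diagonal block $\mathfrak{su}(m)$ by induction on $m$. The case $m=1$ is trivial. Use the maximum norm in fixed coordinates, and rescale $t$ so that $|\xi|\le1$.

Choose a smooth $\beta:\mathfrak{su}(m)\to[0,1]$ equal to $1$ for $|\cdot|\le1$ and to $0$ for $|\cdot|\ge2$. Choose $J\ge1$ with $P^{D+1}\le2^J\le2P^{D+1}$. Then
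$$\xi=\beta(2^J\xi)\xi+\sum_{0\le j<J}\big(\beta(2^j\xi)-\beta(2^{j+1}\xi)\big)\xi.\tag{5}$$
These $O(\log n)$ terms commute, so we exponentiate them separately.

*Step 3: the first term.* This term is $2^{-J}\Phi(2^J\xi)$, where $\Phi(z)=\beta(z)z$. Let $\tilde\beta,\tilde\Phi$ be the $2\pi$-periodizations. They agree with $\beta,\Phi$ for $|z|\le4$. Put
$$\kappa=\frac1J\sum_{0\le j<J}\big(1-\tilde\beta(2^j\xi)\big)\in[0,1].$$
If $|2^J\xi|\le2$, then $\kappa=0$. If $|2^J\xi|>4$, then $2<|2^j\xi|\le4$ for some $j<J$, so $\kappa\ge1/J$. In the remaining case, $\tilde\Phi(2^J\xi)=0$.

Choose a periodic $\gamma$ of scale $J$ with $\gamma(0)=1$ and $\gamma=0$ on $[1/J,1]$. Then
$$\Phi(2^J\xi)=\gamma(\kappa)\,\tilde\Phi(2^J\xi).$$
By Step 1, the coordinates of each $2^j\xi$, $j\le J$, have cost $\lesssim2^J\Lambda$. Lemma 3 gives the same bound first for $\kappa$, and then for $\exp(c\Phi(2^J\xi))$ with $0\le c\le1$. Repeating this $\lceil t2^{-J}\rceil$ times costs $\lesssim t\Lambda+P^{D+2}$.

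*Step 4: the other terms.* A nonzero element of $\mathfrak{su}(m)$ has at least two distinct eigenvalues. Near it, smooth spectral projections give $z=\mathrm{Ad}_{e^{\Gamma(z)}c}\,z'$. Here $c$ is constant, $\Gamma$ is smooth, and $z'$ has two diagonal blocks of sizes less than $m$.

Split $\beta(z)-\beta(2z)$ by a fixed finite partition of unity subordinate to such neighborhoods. Each remaining term of (5) becomes a finite sum of commuting pieces
$$\mathrm{Ad}_{e^{\Gamma(2^j\xi)}c}\big(2^{-j}F(2^j\xi)\big),$$
where $\Gamma,F$ are fixed, smooth and compactly supported, and $F$ is block diagonal.

By Lemma 3, the conjugator has cost polynomial in $P$, independently of $t$. The function $2^{-j}F(2^j\xi)$ is bounded, has scale $P^{D+2}$, and has Lipschitz constant $\lesssim\Lambda$. It is a commuting sum of two traceless blocks and a scalar function times a fixed traceless diagonal matrix. Induction handles the blocks. Step 1 handles the diagonal part, which is a combination of commuting elements of $\mathcal O$. $\square$

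Large powers of nearby group elements differ by a bounded number of such exponentials.

**Lemma 5 (Nearby powers).** *There are $\delta>0$ and fixed smooth maps $\Xi_1,\dots,\Xi_q:G\times G\to\mathfrak g$ such that*
$$v'^{\,t}v^{-t}=\prod_{i=1}^q e^{t\Xi_i(v,v')}$$
*for all integers $t$, whenever $\mathrm{dist}(v,v')\le\delta$.*

*Proof.* Cover $G$ by finitely many open sets $O_i$ on which $v=c_i\exp(\log_iv)$, with $c_i$ central and $\log_i:O_i\to\mathfrak g$ smooth. To obtain these, take a branch of the matrix logarithm and remove its locally constant trace. Choose a subordinate partition of unity $\chi_i$, and $\rho_i\in C_c^\infty(O_i)$ equal to $1$ on $\mathrm{supp}\,\chi_i$. Put
$$v_i=\exp\big((\chi_1+\dots+\chi_i)(v)\log(v'v^{-1})\big)v.$$
For small $\delta$,
$$v_i^tv_{i-1}^{-t}=e^{t\rho_i(v)\log_iv_i}\,e^{-t\rho_i(v)\log_iv_{i-1}}.$$
Indeed, either $\rho_i(v)=1$, or $v_i=v_{i-1}$ and both sides equal $I$. Multiply these identities. $\square$

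## Slow words

We need a word whose Lipschitz constant is smaller than its depth, together with a still slower smooth map in the same homotopy class.

**Lemma 6.** *There are an integer $\ell=r^2$ divisible by $N$, a word $\tau$ of depth $\ell$, a smooth map $\sigma:G\to G$ homotopic to $\tau$, and $\lambda\in[r,\ell)$ such that*
$$\tau(I)=\sigma(I)=I,\qquad\mathrm{Lip}\,\tau\le\lambda,\qquad(\mathrm{Lip}\,\sigma)^2\le\lambda.$$

*Proof.* Apply Lemma 2(3) to the identity of $G$ and its first column. After smoothing, we obtain a smooth factorization $\Pi F$ of a map homotopic to the $d$th power map.

A sphere of dimension at least $3$ has smooth degree-$e$ self-maps with Lipschitz constant $O(e^{1/3})$: wrap each of $e$ disjoint small balls once around the sphere [12]. Let $\phi$ be a product of these maps. Then $\sigma=\Pi\phi F$ is homotopic to the $(de)$th power map, and $(\mathrm{Lip}\,\sigma)^2=O(e^{2/3})$. Choose $e$ so that $\ell=de$ is a sufficiently large square divisible by $N$. Translate $\sigma$ so that it fixes $I$.

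Let $\tau(z)=W_\ell z\cdots W_1z$. Take $W_1=I$, let $W_2,W_3$ be the two Weyl generators rescaled into $G$, and choose $W_\ell$ so that $\tau(I)=I$. The left-trivialized derivative in direction $\zeta$ is a sum of $\ell$ conjugates of $\zeta$. Its norm equals $\ell|\zeta|$ only if they all coincide, which requires $\mathrm{Ad}_{W_jz}\zeta=\zeta$ for every $j<\ell$. Then $\zeta$ commutes with $W_2$ and $W_3$, so $\zeta=0$. Compactness gives $\mathrm{Lip}\,\tau<\ell$. $\square$

From now on $n=\ell^k$, and $\sigma_j,\tau_j$ denote $j$-fold iterates. The chain rule gives $\|\nabla^a\sigma_j\|_\infty=O_a(C_0^{aj})$ for a fixed $C_0$. Thus all $\sigma_j$ with $j\le k$ have scale $n^C$, for a fixed $C$. Set
$$s=n^A,\qquad\text{with a fixed integer }A\ge1+(C+1)A_0.$$

Let $\mathcal E$ be the group of sequences of maps $M\to G$ with cost $\lesssim s\lambda^k$. Write $v\sim v'$ if $v'v^{-1}\in\mathcal E$. Since $\lambda<\ell$, this cost is smaller than $sn$ by a fixed power of $n$.

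A *chain* is a finite list of smooth maps $M\to G$ whose consecutive members are within distance $\delta$. A *ladder* is a list $z_0,\dots,z_k$ such that each $\sigma(z_j)$, $j<k$, is joined to $z_{j+1}$ by a chain with $\lesssim1$ members, all of scale $n$ and Lipschitz constant $\lesssim\lambda^j$.

**Lemma 7 (Telescoping).** *For a ladder and an integer $1\le t\le s$, we have $z_k^t\sim\sigma_k(z_0)^t$.*

*Proof.* Put $\mu=\sqrt\lambda$. Divide each step of the $j$th chain into $\lceil\mu^{k-j}\rceil$ geodesic steps, and apply $\sigma_{k-j-1}$. The result is a chain from $\sigma_{k-j}(z_j)$ to $\sigma_{k-j-1}(z_{j+1})$. It has $\lesssim\mu^{k-j}$ members, of scale $n^{C+1}$ and Lipschitz constant $\lesssim\mu^{k-j}\lambda^j$. By Lemmas 4 and 5, the total cost of comparing consecutive $t$th powers is
$$\lesssim\sum_{j<k}\mu^{k-j}\big(s\mu^{k-j}\lambda^j+n^{(C+1)A_0}\big)\lesssim s\lambda^k.\qquad\square$$

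## Elimination of inverse queries

Fix a radius $\varrho>0$ with the following properties.

**(R1)** Any union of three $\varrho$-balls in $M$ is sent to the identity element by a smooth self-map homotopic to $\mathrm{id}_M$.

**(R2)** On any union of two $\varrho$-balls, there are circuits $\approx I$ of depth $\lesssim1$. On a single ball, their depths can be powers of $N$.

Property (R1) follows from compactness of $M^3$, since any three points lie inside an embedded disc.

For (R2), let $\mathsf T(z)=\prod_c czc^{-1}$, over the $N^2$ Weyl operators. Near $I$ it satisfies $\|\mathsf T(z)-I\|=O(\|z-I\|^2)$ [7]. Hence $O(\log\log n)$ iterations give a word $\approx I$ on a fixed neighborhood of $I$. Near a single point $U_0$, apply this word to $U_0^{-1}U$. For two points, recurrence in $G\times G$ gives a positive multiple $d$ of $N$ with $U^d$ near $I$ at both, and we apply the word to $U^d$. Compactness makes the radius uniform.

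**Definition 5.** Let $\Omega\subset M$ be an open ball of radius at most $\varrho$. A *letter* on $\Omega$ is a fixed map $g=e^{\theta\zeta}$, with $\theta\in C_c^\infty(\Omega)$ and $\zeta\in\mathcal O$. A sequence of circuits $y$ of depth $\lesssim1$ *absorbs* $g$ over $K$ if

- $y\approx I$ on $K\cap\Omega$, and
- on $K$, the product $gy$ is $\approx$ a circuit of depth $\lesssim1$.

A compact set $K$ is *flexible* if $M$ is covered by such balls on which every letter has an absorber over $K$.

At each point of $K$, either the letter or the absorber is $\approx I$. Thus letters and absorbers belonging to the same ball commute on $K$, up to $\approx$.

**Lemma 8 (Absorption).** *Let $K$ be flexible. Let $w:M\to G$ be fixed, smooth and homotopic to $u^d$, where $d$ is a positive multiple of $N$. Then every sequence in $\mathcal E\,\sigma_k(w)^s$ is, on $K$, $\approx$ a circuit of depth polynomial in $n$.*

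*Proof.* Choose a finite cover $\Omega_1,\dots,\Omega_J$ as in Definition 5. Repeat balls so that $J$ is a power of $\ell$, and put $t=s/J$. Choose a subordinate partition of unity $\chi_i$, and $\rho_i\in C_c^\infty(\Omega_i)$ equal to $1$ on $\mathrm{supp}\,\chi_i$. Put $\nu_i=\chi_1+\dots+\chi_i$ and
$$\mathcal A_i=\{e^{\rho_i\nu x_a\zeta}:\ \nu\in\{1,\nu_{i-1},\nu_i\},\ 0\le a\le D,\ \zeta\in\mathcal O\}.$$
Let $\mathcal E_i$ consist of the sequences that are $\approx$ products of $\lesssim s\lambda^k$ elements of $\mathcal A_i$ and are $\approx I$ outside $\mathrm{supp}\,\chi_i$. By Lemma 3, $\mathcal E_i$ is a subgroup of $\mathcal E$.

*Step 1: long absorbers.* A product of absorbers absorbs every letter absorbed by one of its factors. So one circuit absorbs any given finite set of letters on $\Omega_i$. Its $m$th power can then be multiplied by any product of at most $m$ of these letters, one per factor.

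Apply this to the elements of $\mathcal A_i$ with $\zeta=Z$, together with the letters $e^{\pm\rho'\zeta_b}$. Here $\zeta_b$ is the basis in (SK), and $\rho'\in C_c^\infty(\Omega_i)$ equals $1$ on $\mathrm{supp}\,\rho_i$. By (SK), every element of $\mathcal A_i$ is $\approx$ a conjugate of a letter of the first kind by $\lesssim1$ letters of the second kind. We obtain one $y_i$ that absorbs all of $\mathcal A_i$ uniformly.

By (R2), there is a circuit $\approx I$ on $\Omega_i$ of depth $N^b\lesssim1$. Raise $y_i$ to the power $N^b$ and append copies of that circuit. In this way we arrange that $y_i$ has depth $d\ell^j$, with $j\ge1$ and $\ell^j\lesssim1$. Define
$$Y_i=\tau_{k-j}(y_i)^t.$$
Since $\tau(I)=I$, this is a product of $t\ell^{k-j}=sn^{1-o(1)}$ conjugates of $y_i$ by constants. Each conjugate absorbs the conjugation-invariant set $\mathcal A_i$. For large $n$, their number exceeds the number of letters in any given element of $\mathcal E_i$. Consequently,
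$$\text{every element of }\mathcal E_iY_i\text{ is, on }K,\ \approx\text{ a circuit of polynomial depth.}\tag{6}$$

*Step 2: comparison with $\sigma_k$.* Let $w'\simeq u^d$ be any fixed smooth map. Put $z_a=(w')^{\ell^a}$ for $a<j$, and $z_a=\tau_{a-j}(y_i)$ for $j\le a\le k$. These maps have scale $n$ and Lipschitz constant $\lesssim\lambda^a$.

They form a ladder. For $a\ge j$, compose $z_a$ with a fixed smooth homotopy from $\sigma$ to $\tau$. For $a<j$, use one from $\sigma$ to the $\ell$th power map. At $a=j-1$, continue from $(w')^{\ell^j}$ to $u^{d\ell^j}$, and then to $y_i$ by moving the constant layers along geodesics. All derivatives of these last two homotopies are $\lesssim1$, because $\ell^j\lesssim1$. Lemma 7 gives
$$Y_i\sim\sigma_k(w')^t.\tag{7}$$

*Step 3: distributing the correction.* For a program $p$ and a function $\nu$, let $p[\nu]$ be obtained by replacing each clock $e^{x_a\zeta}$ with $e^{\nu x_a\zeta}$. Then
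$$p=\prod_{i=1}^Jp[\nu_{i-1}]^{-1}p[\nu_i]=\prod_{i=1}^Jp[\rho_i\nu_{i-1}]^{-1}p[\rho_i\nu_i].$$
The $i$th factors agree because either $\rho_i=1$, or $\chi_i=0$ and both equal $I$. Hence $\mathcal E=\mathcal E_1\cdots\mathcal E_J$.

By (R1), we may choose $w'=I$ on $\Omega_i$ in (7). Every $Y_m$ therefore agrees on $\Omega_i$ with an element of $\mathcal E$. On $\mathrm{supp}\,\chi_i$ it is thus $\approx p[\rho_i]$, for a program $p$ of length $\lesssim s\lambda^k$. Conjugating an element of $\mathcal E_i$ by $Y_m^{\pm1}$ or by $p[\rho_i]^{\pm1}$ gives the same result up to $\approx$. So every $Y_m$ normalizes every $\mathcal E_i$, and also $\mathcal E$.

Using (7) with $w'=w$, we conclude that
$$\mathcal E\,\sigma_k(w)^s=\mathcal E\,Y_1\cdots Y_J=(\mathcal E_1Y_1)\cdots(\mathcal E_JY_J).$$
Now apply (6). $\square$

The conclusion of Lemma 8 on smaller sets supplies absorbers on larger ones.

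**Lemma 9 (Gluing).** *Every compact $K\subseteq M$ is flexible.*

*Proof.* We use induction on the number of open $\varrho$-balls needed to cover $K$.

Suppose that two suffice. By (R2), there is a circuit $y=y'UW_0\approx I$ on $K$, of depth $\lesssim1$. Thus $U^{-1}\approx W_0y'$ over $K$. The adjoint representation is absolutely irreducible, so the operators $\mathrm{Ad}_c$ span $\mathrm{End}(\mathfrak g)$. For $a\ge1$, it follows that $x_a(U)\zeta$ is a finite sum of terms $\mathrm{Ad}_{cU}\xi$, with $c,\xi$ constant. Exponentials of these terms have the form $cUe^{t\xi}U^{-1}c^{-1}$. By (PF), each clock is therefore $\approx$ a circuit of depth $\lesssim1$ on $K$. By Lemma 3, so is each letter. Hence $y$ absorbs every letter.

Now let $B_1,\dots,B_m$ cover $K$, with $m\ge3$. The compact sets $K\setminus\bigcup_{j\ne i}B_j$, for $i=1,2,3$, are pairwise disjoint. A given point $x\in M$ avoids two of them, say the first two. Choose open neighborhoods $E_1\subseteq B_1$ and $E_2\subseteq B_2$ of these two sets, and a small ball $\Omega\ni x$, all pairwise disjoint. Both $K\setminus E_1$ and $K\setminus E_2$ are flexible by induction. By (R1), choose a smooth $w\simeq u^N$ equal to $I$ on $E_1\cup E_2\cup\Omega$.

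Let $g$ be a letter on $\Omega$. As in (4), $g=g_1g_2g_1^{-1}g_2^{-1}$ for two letters on $\Omega$. Apply Lemma 8 to $K\setminus E_1$ and $K\setminus E_2$, with a smaller index $k'$ in place of $k$. Its errors decay faster than every power of $\ell^{k'}$. We can therefore let $k'/k\to0$ slowly enough that they still decay faster than every power of $n$.

Put $R=\sigma_{k'}(w)^{\ell^{Ak'}}$. We obtain circuits of depth $\lesssim1$ with
$$a_\pm\approx g_1^{\pm1}R\ \text{ on }K\setminus E_1,\qquad b_\pm\approx g_2^{\pm1}R\ \text{ on }K\setminus E_2.$$
Since $R=I$ on $E_1\cup E_2\cup\Omega$, two orderings of these circuits have the following values on $K$, up to $\approx$.

| Region | $a_+a_-b_+b_-$ | $a_+b_+a_-b_-$ |
|---|---|---|
| $\Omega$ | $I$ | $g$ |
| $E_1$ | $a_+a_-$ | $a_+a_-$ |
| $E_2$ | $b_+b_-$ | $b_+b_-$ |
| elsewhere | $R^4$ | $R^4$ |

The second circuit is $\approx g$ times the first, so the first absorbs $g$. $\square$

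*Proof of Theorem 4.* Apply Lemma 2(3) to $w$ and its first column. This gives $F:M\to\Sigma$ with $|(\Pi F)_{00}|=|w_{00}|$ and $\Pi F\simeq u^{d'}$, for a positive multiple $d'$ of $N$.

Replace $\Pi$ and $F$ by close smooth approximations. Cut off each complex coordinate of $F$ near zero and renormalize. Each coordinate now has the form $\rho\gamma$, where $\rho\ge0$ is smooth and $\gamma$ is smooth and circle-valued near $\mathrm{supp}\,\rho$. These changes can be arbitrarily small, and they preserve homotopy classes.

Let $\phi_m:\Sigma\to\Sigma$ multiply the arguments of the first two coordinates of each sphere by $m$. It has degree $m^2$ on each factor. Put
$$F^{(j)}=\phi_{r^j}F,\qquad z_j=\Pi F^{(j)}.$$
Because $\phi_m$ preserves moduli, $|(z_j)_{00}|$ is as close to $|w_{00}|$ as we wish, uniformly in $j$. It suffices to approximate $z_{(A+1)k}$ by circuits.

By a partition of unity, each wound coordinate of $F^{(j)}$ is a finite sum $\sum_\alpha\rho_\alpha e^{ir^j\vartheta_\alpha}$, with fixed smooth real functions $\rho_\alpha,\vartheta_\alpha$. Each $r^j\vartheta_\alpha$ has cost $\lesssim r^j$. Hence any fixed smooth function of $(F^{(j)},F^{(j+1)})$ has scale $r^j$. If it is $\mathfrak g$-valued, its exponential has cost $\lesssim r^j$, by Lemma 3.

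Lemma 2(2) gives $\sigma\Pi\simeq\Pi^\ell\simeq\Pi\phi_r$. Discretize and smooth these fixed homotopies. Both $\sigma(z_j)$ and $z_j^\ell$ are then joined to $z_{j+1}$ by chains of fixed length, whose members are fixed smooth functions of $(F^{(j)},F^{(j+1)})$. Since $r\le\lambda$, the list $z_0,\dots,z_k$ is a ladder, so
$$z_k^s\sim\sigma_k(z_0)^s.$$

For $k\le j<(A+1)k$, put $t=\ell^{(A+1)k-j-1}$. By Lemma 5 and repetition, $z_{j+1}^tz_j^{-\ell t}$ has cost
$$\lesssim tr^j\le sr^k\le s\lambda^k.$$
There are $O(\log n)$ such comparisons, and together they give
$$z_{(A+1)k}\sim z_k^s\sim\sigma_k(z_0)^s.$$
By Lemma 9, $M$ is flexible. Lemma 8 now shows that $z_{(A+1)k}$ is $\approx$ a circuit on all of $M$. $\square$

## Universality at unbounded depth

Theorem 3 reduces universality on any compact input set to a single cohomology class.

**Corollary 6 (Universality criterion).** *Let $N\ge2$, and let $K\subseteq\mathrm{PU}(N)$ be nonempty and compact. Then $\mathcal H_{\rm full}|_K$ is dense in $C(K,[0,1])$ if and only if $\omega|_K=0$. This holds in each of the following cases:*

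1. *$K$ has covering dimension at most $2N-2$;*
2. *the states $U|0\rangle$, for $U\in K$, omit some pure state;*
3. *$N=2$ and $K\ne\mathrm{PU}(2)$.*

*Proof.* If $\omega|_K=0$, take $\alpha=\beta=0$ in (1). Otherwise $K$ has more than one point, and we can choose $f$ with minimum $1/4$ and maximum $3/4$. For $\varepsilon\le1/4$, both $K^\pm_\varepsilon$ equal $K$, so $\partial=0$. The error in (2) is then $1/4$.

In case 1, $H^{2N-1}(K)=0$. In case 2, the first-column map on $\tilde K$ is not onto the sphere, so it is null-homotopic. In case 3, $K$ lies in a punctured connected three-manifold, whose third cohomology vanishes. $\square$

Case 2 has two further consequences. First, it applies to $\{U\otimes I_2\}\subset\mathrm{PU}(2N)$. One ancilla qubit, with trainable layers in $\mathrm U(2N)$, therefore restores uniform universality with the same rank-one readout.

Second, for any Borel probability measure on $M$, some fiber of $U\mapsto[U|0\rangle]$ has measure zero. Removing a small neighborhood of that fiber shows that the ancilla-free model approximates every measurable $[0,1]$-valued target in $L^p$, for $1\le p<\infty$.

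On the whole group, the uniform obstruction is strictly stronger than range pinning. The polynomial target $f(U)=|\mathrm{tr}\,U/N|^{2q}$ has range $[0,1]$, so the range argument of [1] does not exclude it. It has a unique nondegenerate maximum on $M$. For large $q$, all sets $\{f\ge\varepsilon\}$ with $1/4\le\varepsilon<1/2$ are discs, so $f$ is linked at no level. By (2), its best uniform error is exactly $1/2$: no circuit of any depth approximates it better than the constant $1/2$.
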